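# Decoding Orders for Selfish Uplink Users: Pareto Improvement over CDMA and a Sharp Half of Cooperative Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uplink power control on a Gaussian vector channel in which each single-stream user maximizes its rate minus a linear power cost, subject to a power cap. The base station knows the channels, prices and caps and uses MMSE filtering. Under NOMA it cancels interference perfectly, and its only instrument is a decoding order announced before the powers are chosen. For every such network we construct a random decoding order with two simultaneous guarantees. Every user's expected utility is at least its utility at a given CDMA equilibrium, and the expected social welfare is at least half of the optimum under full cooperation. We also show that half of any cooperative utility vector can be delivered in expectation, user by user. The factor one half cannot be improved by any announced order, as overloaded random spreading at low SNR shows. It is also NP-hard to find an order that guarantees a fixed fraction above one half of the best order's welfare.

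## I. Introduction

Successive interference cancellation (SIC), the basis of uplink non-orthogonal multiple access (NOMA), attains capacity when the base station dictates the transmission powers. Its value is less clear when users choose their own powers. A user relieved of interference transmits more, and the users decoded before it bear the cost.

Game models of uplink power control have a long history. Alpcan et al. [2] studied code-division multiple access (CDMA) with a logarithmic reward and a linear power price. The work of Yu et al. [3] and of Lai and El Gamal [4] shows that the powers chosen selfishly under single-user decoding maximize the sum capacity. Perlaza et al. [5] observed that, to collect this capacity, users must set their powers as if there were no SIC and their rates as if there were. A selfish user has no reason to do so.

Other works use the decoding order to steer the users. Lai and El Gamal [4] treated it as the move of a Stackelberg leader, and Belmega et al. [6] drew it from a public random signal. For utilities measured in bits per joule, Bonneau et al. [7] analyzed SIC in large systems. For the same utilities, Lasaulce et al. [8] found the best order on a scalar channel and showed that SIC helps every user at unsaturated equilibria. In those games users aim at a fixed signal-to-interference-plus-noise ratio, so cancellation lowers their powers. With a power price it raises them.

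The closest work is that of Wu, Wu, Huang and Shi [1], who asked whether NOMA improves on CDMA for selfish users with priced power. They use a mean-field model with matched filters and decode the strongest user first. They report a higher average utility for NOMA, with no bound on its distance from the cooperative optimum. They also find that some users lose rate, and they leave the choice of order open. We show that a suitable random order protects every user, and we determine the exact fraction of cooperative welfare that announced orders can guarantee. To our knowledge, no constant guarantee was known for this game.

There are three difficulties.

1. The equilibrium powers change with the order, so the usual polymatroid argument does not identify a good order.
2. Sorting by channel gain, in either direction, can lose almost all of the welfare (Proposition 3).
3. Even with two users, every deterministic order can leave someone worse off than under CDMA (Remark 2).

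Our contributions, for the model of Sections II and III, are as follows.

1. **Half of the cooperative region.** For every utility vector attainable by cooperation, some random order gives each selfish user at least half of its coordinate in expectation (Theorem 1). The number of users, the dimension, the channels, the prices and the caps are arbitrary.
2. **No user loses.** One explicit random order attains half of the optimal welfare and gives every user at least its CDMA utility, both in expectation (Theorem 2). When the caps do not bind, a second random order protects every user's expected rate, also with the matched filters of [1] (Proposition 2).
3. **The factor is sharp.** Under heavily overloaded random spreading at low SNR, no order does essentially better than one half, while CDMA retains an arbitrarily small fraction (Theorem 3). Beating one half is NP-hard even when a nearly optimal order exists (Theorem 4).

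An SIC equilibrium is a serial dictatorship. In the terminology of Caragiannis and Rathi [9], Theorems 1 and 3 say that its price of serial dictatorship is exactly 2. Our construction rounds a fractional solution one coordinate at a time, an idea familiar from pipage rounding [10] and online contention resolution [11].

Sections II and III give the model, and Section IV constructs the order. Sections V and VI treat collective and individual performance. Section VII establishes the limits, and Section VIII concludes.

**Notations.** We write $[z]_a^b=\min\{b,\max\{a,z\}\}$ and $z^+=\max\{z,0\}$. The conjugate transpose of $h$ is $h^*$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Rates are in nats. Throughout,
$$f(z,t)=\ln(1+zt),\qquad \psi(z)=-\ln(1-z)-z .$$

## II. Preliminaries on the Vector Uplink Channel

### A. Users and Gaussian channel

There are $N$ users. User $j$ sends one Gaussian stream with power $p_j\in[0,E_j]$, where $0<E_j<\infty$, along a nonzero vector $h_j\in\mathbb C^m$. This vector includes the fading gain and the spreading sequence or antenna response. The noise is white with variance $N_0$, and the user pays $\beta_j>0$ per unit of power.

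Replacing $p_j,E_j,h_j$ by $\beta_jp_j,\ \beta_jE_j,\ h_j/\sqrt{\beta_jN_0}$, we may assume $N_0=\beta_j=1$. Put $H_j=h_jh_j^*$ and $\mathcal A=\prod_j[0,E_j]$.

### B. Base station

Against noise plus interference with covariance $B\succ0$, the minimum mean-square error (MMSE) filter gives user $j$ the rate $f(p_j,\ell_j(B))$, where
$$\ell_j(B)=h_j^*B^{-1}h_j$$
is its *effective gain* [12]. This gain is nonincreasing in $B$. The matrix determinant lemma and the Sherman–Morrison formula give, for $z\ge0$,
$$\ln\det(B+zH_j)=\ln\det B+f(z,\ell_j(B)),\tag{1}$$
$$\ell_k(B+zH_j)=\ell_k(B)\left(1-\kappa+\kappa\, e^{-f(z,\ell_j(B))}\right),\tag{2}$$
where $\kappa=|h_k^*B^{-1}h_j|^2/(\ell_j(B)\ell_k(B))\in[0,1]$.

*1) CDMA.* Each user is decoded separately, so user $j$ faces $B=I+\sum_{i\ne j}p_iH_i$.

*2) NOMA.* An *order* $\sigma$ is a list of all users. Decoding runs from the end of the list to its beginning, with perfect cancellation. Thus user $j$ faces $B=I+\sum_{i\text{ listed before }j}p_iH_i$, and the head of the list faces only noise.

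## III. Problem Formulation: A Power Game with an Announced Order

### A. The game and its equilibria

The utility of user $j$ is its rate minus $p_j$. At effective gain $\ell$, its unique best response is
$$b_j(\ell)=[1-1/\ell]_0^{E_j},$$
and the resulting utility is nonnegative. If $b_j(\ell)=(1-1/\ell)^+=p$, its rate is $-\ln(1-p)$ and its utility is $\psi(p)$. This is always the case when $E_j\ge1$.

The *social welfare* is the sum of the utilities. Define the concave function
$$\Phi(p)=\ln\det\Big(I+\sum_jp_jH_j\Big)-\sum_jp_j .$$
The following facts are standard; compare [3]–[5].

**Proposition 1.** *The Nash equilibria under CDMA are the maximizers of $\Phi$ on $\mathcal A$. Under NOMA, each order $\sigma$ has a unique equilibrium $p^\sigma$, and its welfare is $W(\sigma)=\Phi(p^\sigma)$.*

*Proof.* By (1), the CDMA utility of user $j$ is $\Phi(p)-\Phi(0,p_{-j})$. So the equilibria are the coordinatewise maximizers of $\Phi$. For a differentiable concave function on a box, these are the global maximizers.

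Under NOMA, the best responses are determined one after another along the list. The rates telescope by (1). ∎

A *schedule* is a probability distribution on orders. The base station draws an order and announces it, and the users play its equilibrium. We write $u_j$ for the resulting utility of user $j$. Expectations can equally be read as averages over time slots.

### B. The cooperative benchmark

At powers $x\in\mathcal A$, the capacity region [12] is
$$\mathcal C(x)=\Big\{R\ge0:\ \sum_{j\in S}R_j\le\ln\det\Big(I+\sum_{j\in S}x_jH_j\Big)\ \text{ for all }S\Big\}.$$
By cooperation we mean that a planner chooses the powers, codes and decoder. The attainable utility vectors then form
$$\mathcal U=\{R-x:\ x\in\mathcal A,\ R\in\mathcal C(x)\}.$$
This set is convex, so time sharing adds nothing. The optimal welfare is $W^\star=\max_{\mathcal A}\Phi$.

## IV. A Randomized Decoding Order

### A. Description of the algorithm

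Let $x\in\mathcal A$ be a target power profile. The base station cannot make user $j$ transmit $x_j$. It can give the user the next position in the list, where it transmits its best response. It can also defer the user to the end, where it harms none of the accepted users. The algorithm randomizes between these two choices.

**Algorithm 1.** *Input:* $x\in\mathcal A$ and a mode, *myopic* or *look-ahead*. Start with an empty list and $A_0=I$. For $j=1,\dots,N$:

1. Put $\ell=\ell_j(A_{j-1})$ and $p=b_j(\ell)$.
2. Put $t=\ell$ in myopic mode, and $t=\ell_j\big(A_{j-1}+\sum_{i>j}x_iH_i\big)$ in look-ahead mode.
3. Put $\pi=1$ if $p\le x_j$, and $\pi=f(x_j,t)/f(p,t)$ otherwise.
4. With probability $\pi$, *accept* $j$: append it to the list and set $\xi_j=p$. Otherwise *defer* $j$ and set $\xi_j=0$.
5. Put $A_j=A_{j-1}+\xi_jH_j$.

Finally, append the deferred users in any order.

In the equilibrium of the output list, each accepted user $j$ transmits exactly $\xi_j$. Deferred users have nonnegative utility. Hence
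$$u_j\ \ge\ g_j:=f(\xi_j,\ell_j(A_{j-1}))-\xi_j .\tag{3}$$

### B. Analysis of the algorithm

**Lemma 1.**

*(a) If $p=b_j(\ell)$ and $u=f(p,\ell)-p$, then $p-u\le f(p,\ell)/\ell$.*

*(b) If $0\le z<p$, then $f(z,t)/f(p,t)$ is nondecreasing in $t>0$ and lies in $[z/p,1)$.*

*Proof.* (a) Assume $p>0$ and put $R=f(p,\ell)$. Then $e^R=1+p\ell\le\ell$. Convexity of the exponential gives
$$p\ell=e^R-1\le \frac{R(1+e^R)}2\le \frac{R(1+\ell)}2 .$$
Thus $p-u=2p-R\le R/\ell$.

(b) Assume $z>0$. We have $\partial\ln f/\partial\ln t=(1-e^{-f})/f$, which decreases in $f$. Since $f(z,t)<f(p,t)$, the ratio increases in $t$. Its limit at $t=0$ is $z/p$. ∎

The next lemma shows that, in expectation, a user's own utility covers the loss in $\Phi$ caused by rounding its power.

**Lemma 2.** *The inequality*
$$2\sum_{j\le k}\mathbb E\, g_j\ \ge\ \Phi(x_1,\dots,x_k,0,\dots,0)$$
*holds for every $k$ in myopic mode, and for $k=N$ in look-ahead mode.*

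*Proof.* For $0\le j\le k$, let $z^j=(\xi_1,\dots,\xi_j,x_{j+1},\dots,x_k,0,\dots,0)$. Fix $1\le j\le k$ and condition on the first $j-1$ steps. Let $\ell,p,t,\pi$ be as in step $j$, and put
$$u=f(p,\ell)-p,\qquad s=\ell_j\Big(A_{j-1}+\sum_{j<i\le k}x_iH_i\Big).$$
In both cases of the lemma, $s\le t\le\ell$. By (1), the conditional mean of $\Phi(z^j)-\Phi(z^{j-1})+g_j$ is
$$\pi\big[f(p,s)-p+u\big]-\big[f(x_j,s)-x_j\big].\tag{4}$$
We claim that (4) is nonnegative.

If $p=x_j$, it equals $u\ge0$.

If $p<x_j$, then $\pi=1$ and $p<E_j$, so $p\ge1-1/\ell\ge1-1/s$. The function $z\mapsto f(z,s)-z$ is nonincreasing for $z\ge p$, and the claim follows.

If $p>x_j$, Lemma 1(b) and $s\le t$ give $\pi f(p,s)\ge f(x_j,s)$. Both parts of Lemma 1 and $t\le\ell$ give
$$\pi(p-u)\le\frac{\pi f(p,\ell)}{\ell}\le\frac{f(x_j,\ell)}{\ell}\le x_j .$$
These two bounds prove the claim.

Summing over $j$ yields $\mathbb E\,\Phi(z^k)+\sum_{j\le k}\mathbb E\,g_j\ge\Phi(z^0)$. Finally, $\Phi(z^k)=\sum_{j\le k}g_j$ by (1). ∎

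The look-ahead mode also controls the interference seen by each user.

**Lemma 3.** *Fix a user $k$, and put $Y^-=\sum_{i<k}x_iH_i$ and $Y^+=\sum_{i>k}x_iH_i$. In look-ahead mode, for both $Y=0$ and $Y=Y^+$,*
$$\mathbb E\ln\ell_k(A_{k-1}+Y)\ \ge\ \ln\ell_k(I+Y^-+Y).$$

*Proof.* Fix $j<k$ and condition on the first $j-1$ steps. Put
$$B=A_{j-1}+\sum_{j<i<k}x_iH_i+Y,\qquad s=\ell_j(B).$$
Since $B\preceq A_{j-1}+\sum_{i>j}x_iH_i$, we have $s\ge t$. Therefore the conditional mean of $f(\xi_j,s)$ satisfies
$$\pi f(p,s)\le f(x_j,s).$$
This is immediate if $p\le x_j$, and follows from Lemma 1(b) otherwise.

The function $r\mapsto\ln(1-\kappa+\kappa e^{-r})$ is convex and nonincreasing. By (2) and Jensen's inequality, the conditional mean of $\ln\ell_k(B+\xi_jH_j)$ is at least $\ln\ell_k(B+x_jH_j)$. Chaining these inequalities for $j=1,\dots,k-1$ proves the lemma. ∎

## V. Social Welfare Comparison between NOMA and Cooperation

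**Theorem 1 (Half of the cooperative region).** *For every $v\in\mathcal U$, there is a schedule such that*
$$\mathbb E\,u_j\ge v_j/2\qquad\text{for all }j.$$
*In particular, some deterministic order $\sigma$ has $W(\sigma)\ge W^\star/2$.*

*Proof.* Write $v=R-x$ with $R\in\mathcal C(x)$. Let $\lambda$ be a probability vector on the users. As in the polymatroid method of [13], relabel the users so that $\lambda_1\ge\dots\ge\lambda_N$, and put $\lambda_{N+1}=0$.

Run Algorithm 1 on $x$ in myopic mode. By (3), Lemma 2 and the definition of $\mathcal C(x)$,
$$2\sum_{j\le k}\mathbb E\,u_j\ \ge\ \Phi(x_1,\dots,x_k,0,\dots,0)\ \ge\ \sum_{j\le k}v_j\qquad\text{for every }k.$$
Multiplying by $\lambda_k-\lambda_{k+1}$ and summing gives $\sum_j\lambda_j(\mathbb E\,u_j-v_j/2)\ge0$.

So for every $\lambda$ some schedule satisfies this inequality. There are finitely many orders, and the minimax theorem gives one schedule that satisfies it for all $\lambda$. Taking $\lambda$ to be each unit vector proves the first claim. The second follows by choosing $v$ with $\sum_jv_j=W^\star$. ∎

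**Remark 1.** The deterministic order is easy to find. In the proof of Lemma 2 with $k=N$, accept $j$ exactly when $f(p,s)-p+u\ge0$. This choice maximizes (4) over $\pi\in[0,1]$, so the output satisfies $W(\sigma)\ge\Phi(x)/2$. One concave maximization and one pass through the users therefore suffice. An approximate maximizer $x$ gives the corresponding approximate guarantee.

## VI. Individual Performance at the Equilibrium

Theorem 1 does not prevent a user from losing in the move from CDMA to NOMA. We now show that all users can be protected without weakening the welfare guarantee.

**Theorem 2 (No user loses).** *Let $x$ be any CDMA equilibrium, with utilities $u_k^{\rm CDMA}$. Run Algorithm 1 on $x$ in look-ahead mode, numbering the users forwards or backwards according to a fair coin. The resulting schedule satisfies*
$$\mathbb E\,W\ge W^\star/2\qquad\text{and}\qquad \mathbb E\,u_k\ge u_k^{\rm CDMA}\quad\text{for all }k.$$
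*The inequality for user $k$ is strict if $x_k>0$ and $h_k^*h_i\neq0$ for some $i\ne k$ with $x_i>0$.*

*Proof.* By Proposition 1, $\Phi(x)=W^\star$. Thus (3) and Lemma 2 give the welfare bound for each direction. Users with $x_k=0$ have CDMA utility zero, so fix $k$ with $x_k>0$.

*Step 1: utility as a function of the log-gain.* Put
$$P(L)=b_k(e^L),\qquad U(L)=\max_{0\le z\le E_k}\{\ln(1+ze^L)-z\}.$$
The function $U$ is a maximum of convex functions, hence convex, and $U'=P/(P+e^{-L})$. With $Y^\pm$ as in Lemma 3, define
$$L^\pm=\ln\ell_k(I+Y^\pm),\qquad L^0=\ln\ell_k(I+Y^-+Y^+).$$
Since $x$ is an equilibrium, $x_k=P(L^0)$ and $u_k^{\rm CDMA}=U(L^0)$. Let $c=U'(L^0)>0$.

Suppose that user $k$ has log-gain $L$ when the algorithm reaches it. By Lemma 1(b), the conditional mean of $g_k$ is at least
$$G(L)=\begin{cases}U(L),&L\le L^0,\\ x_kU(L)/P(L),&L>L^0.\end{cases}$$
We claim that
$$G(L)\ \ge\ U(L^0)+\frac c2(L-L^0)-\frac c2(L^0-L)^+,\tag{5}$$
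with strict inequality for $L>L^0$.

If $L\le L^0$ or $x_k=E_k$, then $G(L)=U(L)\ge U(L^0)+c(L-L^0)$, which suffices.

Otherwise $x_k=1-e^{-L^0}$ and $c=x_k$, so it is enough to show $(U/P)'>1/2$ on each smooth piece of $(L^0,\infty)$. Where $P=E_k$, this derivative is $1/(E_k+e^{-L})\ge1$. Where $P=1-e^{-L}$, we have $U=\psi(P)$, $U'=P$ and $P'=1-P$. Since $\psi(P)=\sum_{n\ge2}P^n/n<P^2/(2(1-P))$,
$$(U/P)'=1-\frac{(1-P)\psi(P)}{P^2}>\frac12 .$$
This proves (5).

*Step 2: the forward direction.* Let $L=\ln\ell_k(A_{k-1})$ and $\tilde L=\ln\ell_k(A_{k-1}+Y^+)$. Lemma 3 gives
$$\mathbb E L\ge L^-,\qquad \mathbb E\tilde L\ge L^0 .$$
Monotonicity of $\ell_k$ gives $\tilde L\le L$, $\tilde L\le L^+$ and $L^0\le L^+$. Hence $(L^0-L)^+\le L^+-\tilde L$, and so
$$\mathbb E(L^0-L)^+\le L^+-L^0 .$$
Taking expectations in (5) yields
$$\mathbb E\,g_k\ \ge\ u_k^{\rm CDMA}+\frac c2\,(L^--L^+).\tag{6}$$

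*Step 3: averaging.* Reversing the numbering exchanges $L^-$ and $L^+$, and leaves $L^0$ and $c$ unchanged. The last term of (6) therefore cancels in the average over the two directions.

*Step 4: strictness.* Put $B=I+Y^-+Y^+$ and $d=B^{-1}h_k$. For every $C\succ0$, completing the square gives $\ell_k(C)\ge2\,\mathrm{Re}\,d^*h_k-d^*Cd$. Thus
$$\ell_k(B-Y^\pm)\ge\ell_k(B)+d^*Y^\pm d .$$
If $L^-=L^+=L^0$, it follows that $Y^\pm d=0$. Then $d=h_k$, and $h_k$ is orthogonal to every other $h_i$ with $x_i>0$.

Under the stated hypothesis, therefore, $\max\{L^-,L^+\}>L^0$. In one of the two directions we have $\mathbb EL>L^0$, so (5) is strict with positive probability. ∎

**Remark 2.** Randomization is necessary. Take two users with $E_j\ge1$, equal norms $\|h_j\|>1$, and vectors that are neither parallel nor orthogonal. The CDMA equilibrium is unique and symmetric, with positive powers. Under either order, the head of the list transmits more than under CDMA, so the other user strictly loses.

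The individual comparison in [1, Proposition 2] concerns rates, under matched filtering and one fixed order. A simpler schedule removes that loss as well. Write the rate of user $j$ as $\ln(1+p_j/n_j(p))$, where the effective noise $n_j$ depends only on the other users' powers. Under SIC, cancelled users enter $n_j$ with power zero.

For a fixed linear filter, such as the matched filter, $n_j$ is affine. For the MMSE filter, $n_j=\min\{d^*Bd:\ d^*h_j=1\}$ is a minimum of affine functions. The next result covers both.

**Proposition 2 (Pointwise improvement of rates).** *Suppose that every $n_j$ is positive, concave and nondecreasing, and that every $E_j\ge1$. Given a CDMA equilibrium $x$, some schedule gives every user an expected rate and an expected utility at least as large as at $x$. Both are strictly larger for each user with $x_j>0$ and $n_j(0)<n_j(x)$.*

*Proof.* Accept or defer the users in turn as in Algorithm 1, with probabilities now chosen so that $\mathbb E\,\xi_j=x_j$. Suppose that this has been done for all $i<j$. The best response of user $j$ in the next position is $p=(1-n_j(\xi_1,\dots,\xi_{j-1},0,\dots,0))^+$. By Jensen's inequality and monotonicity,
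$$\mathbb E\,p\ \ge\ (1-n_j(x_1,\dots,x_{j-1},0,\dots,0))^+\ \ge\ x_j .$$
Accept $j$ independently of the past with probability $x_j/\mathbb E\,p$, or with probability zero if $x_j=0$. Then $\mathbb E\,\xi_j=x_j$.

The rate and utility of user $j$ are at least $-\ln(1-\xi_j)$ and $\psi(\xi_j)$. Both are strictly convex in $\xi_j$. Their means are thus at least the CDMA values $-\ln(1-x_j)$ and $\psi(x_j)$.

Finally, choose the numbering uniformly at random. When a user with $x_j>0$ and $n_j(0)<n_j(x)$ is numbered first, its acceptance probability lies in $(0,1)$. Jensen's inequality is then strict. ∎

All results so far hold for each finite $N$ and each channel realization. The inequalities may therefore be averaged over any fading law, provided the schedule is chosen for the realized channels.

## VII. Limits of Decoding-Order Design

We return to MMSE filtering. Call a network *symmetric*, with parameter $w\in(0,1)$, if $E_j=1$ and $h_j=s_j/\sqrt{1-w}$ for unit vectors $s_j\in\mathbb R^m$. A user alone in such a network transmits power $w$, so small $w$ means low SNR. For a power profile $p$, put
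$$X=\sum_jp_js_js_j^*,\qquad Q=\sum_jp_j=\operatorname{tr}X,\qquad \Gamma=\sum_{i\ne j}p_ip_j(s_i^*s_j)^2 .$$
If $y_1,\dots,y_m$ are the eigenvalues of $X$, direct substitution gives
$$\Phi(p)=m\psi(w)-\sum_{a=1}^m\psi(w-y_a).\tag{7}$$
Since $\psi\ge0$ on $(-\infty,1)$, we have $W^\star\le m\psi(w)$. Equality holds if the $s_j$ include an orthonormal basis.

### A. Orders based on channel gains

**Proposition 3.** *For every $m\ge2$ and $\varepsilon>0$, there is a network in dimension $m$ with $W^\star>0$ in which decoding the strongest user first yields welfare at most $(1/m+\varepsilon)W^\star$. The same holds for decoding the weakest user first.*

*Proof.* Fix $w$ and a small $\theta>0$. We build a symmetric network and its list together. The first user has any direction and earns $\psi(w)$. From then on, the effective gain in that direction is at most 1.

While some direction has effective gain above $1+\theta$, continuity provides a direction with gain exactly $1+\theta$. Append a user in that direction. It transmits $p=\theta/(1+\theta)$ and earns $\psi(p)\le p\theta/2$.

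At every stage, $0\le\Phi\le m\ln(1+Q/(1-w))-Q$. So $Q$ is bounded independently of $\theta$. The process therefore stops, and these users earn $O(\theta)$ in total.

Now append $m$ users with orthonormal directions. Each earns at most $\theta^2/2$. The list has welfare $\psi(w)+O(\theta)$, whereas $W^\star=m\psi(w)$. Both quantities are continuous in the channels, and a small perturbation makes the norms strictly increasing, or strictly decreasing, along the list. ∎

### B. Optimality of the factor one half

Both remaining theorems rest on one estimate. From here on, constants in $O(\cdot)$ are absolute.

**Lemma 4.** *In a symmetric network, suppose that $w\|\sum_js_js_j^*\|\le\delta\le1/4$. Let $p$ be a CDMA equilibrium or the equilibrium of an order, with welfare $W$. Then*
$$p_j\le w,\qquad \|X\|_F\le3w\sqrt m,\qquad Q\le3wm .$$
*If moreover $\Gamma\ge Q^2/m-\eta\, mw^2$, then*
$$W+\Phi(p)\le\big(1+\eta+O(\delta)\big)\,mw^2/2 .$$

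*Proof.* Effective gains are at most $1/(1-w)$, so $p_j\le w$. Also $W=\sum_j\psi(p_j)$, and $\Phi(p)\ge0$ by Proposition 1.

Both $w$ and all $y_a$ lie in $[0,\delta]$. For $|z|\le\delta$ we have $|\psi(z)-z^2/2|\le\delta z^2$. With $\Delta=\|X-wI\|_F^2$, equation (7) gives
$$0\le(\tfrac12+\delta)mw^2-(\tfrac12-\delta)\Delta .$$
Hence $\Delta\le3mw^2$. This gives $\|X\|_F\le3w\sqrt m$ and $Q\le\sqrt m\,\|X\|_F\le3wm$.

Next, $\|X\|_F^2=\sum_jp_j^2+\Gamma$, so $\sum_jp_j^2\le9mw^2$. Therefore
$$W+\Phi(p)=\tfrac12\Big(\sum_jp_j^2+mw^2-\Delta\Big)+O(\delta)mw^2=wQ-\tfrac12\Gamma+O(\delta)mw^2 .$$
The last claim follows from $wQ-Q^2/(2m)\le mw^2/2$. ∎

**Theorem 3 (Tightness in dense networks).** *For every $\varepsilon>0$, there are an integer $\alpha$ and a parameter $w$ with the following property. Take a symmetric network of $N=\alpha m$ users, with independent uniform signatures $s_j\in\{\pm m^{-1/2}\}^m$. With probability tending to one as $m\to\infty$,*
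$$W(\sigma)\le(\tfrac12+\varepsilon)W^\star\quad\text{for every order }\sigma,$$
*and every CDMA equilibrium has welfare at most $\varepsilon W^\star$.*

*Proof.* See Appendix A. ∎

In other networks the best order is nearly as good as cooperation. Even there, the guarantee of Remark 1 cannot be improved efficiently.

**Theorem 4 (Computational tightness).** *For every $\varepsilon\in(0,1/4)$, it is NP-hard to distinguish the following two cases for a symmetric network with rational $w$ and $s_j$:*

- *some order has $W(\sigma)\ge(1-\varepsilon)\,m\psi(w)$, and hence $W(\sigma)\ge(1-\varepsilon)W^\star$;*
- *every order has $W(\sigma)\le(\tfrac12+\varepsilon)\,m\psi(w)$.*

*Unless P = NP, there is no constant $\rho>1/2$ for which a polynomial-time algorithm always finds an order with welfare at least $\rho\max_\sigma W(\sigma)$.*

*Proof.* See Appendix B. ∎

**Remark 3.** These limits concern orders announced in advance, the protocol considered in [1]. They do not apply to mechanisms that change the prices or punish observed powers.

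## VIII. Conclusion

For single-stream users with linearly priced power, an MMSE-SIC receiver can use the decoding order alone to secure half of the cooperative welfare. With a random order, it can do so while giving every user at least its CDMA utility in expectation. One half is the exact worst-case guarantee, and improving on it is NP-hard even relative to the best order.

We have not shown that the rate protection of Proposition 2 can be combined with the factor one half in a single schedule. Private prices and imperfect cancellation also remain outside the analysis.

## Appendix A: Proof of Theorem 3

Fix an integer $\alpha\ge64$ and put $w=1/(2\alpha^2)$. Let $S=\sum_js_js_j^*$. By the Bai–Yin theorem [14], the extreme eigenvalues of $S/\alpha$ converge in probability to $(1\pm\alpha^{-1/2})^2$. So, with probability tending to one, all its eigenvalues are within $4/\sqrt\alpha$ of 1.

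On this event Lemma 4 applies with $\delta=1/\alpha$. Evaluating (7) at $p_j=w/\alpha$ also gives
$$W^\star\ge(1-32/\alpha)\,mw^2/2 .\tag{8}$$

Let $T$ be the $N\times N$ matrix with zero diagonal and $T_{ij}=(s_i^*s_j)^2-1/m$ for $i\ne j$. Writing $s_i=\zeta_i/\sqrt m$, we have
$$T_{ij}=\frac2{m^2}\sum_{a<b}\zeta_{ia}\zeta_{ib}\zeta_{ja}\zeta_{jb}.$$
Expand $\operatorname{tr}T^4=\sum T_{ij}T_{jk}T_{kl}T_{li}$. If $i,j,k,l$ are distinct, a product of signs has nonzero mean only when all four factors use the same pair $\{a,b\}$. Such a term has mean $16\binom m2m^{-8}\le8m^{-6}$.

There are at most $2N^3$ other nonzero terms. By the Hölder and Khintchine inequalities, each has mean at most $\mathbb E\,T_{12}^4=O(m^{-4})$. Thus $\mathbb E\operatorname{tr}T^4\to0$, and $\|T\|\to0$ in probability.

For all equilibria simultaneously, the bound $\sum_jp_j^2\le9mw^2$ gives
$$\Gamma=\frac{Q^2-\sum_jp_j^2}m+p^*Tp\ \ge\ \frac{Q^2}m-9\Big(\|T\|+\frac1m\Big)mw^2 .$$
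Hence, with probability tending to one, every equilibrium satisfies
$$W+\Phi(p)\le(1+O(1/\alpha))\,mw^2/2 .$$
Under an order, $\Phi(p)=W$. Under CDMA, $\Phi(p)=W^\star$. Together with (8), these give both claims for large $\alpha$. ∎

## Appendix B: Proof of Theorem 4

We use the following form of Feige's multi-prover theorem [15], as stated in [16, Proposition 3.2].

An instance consists of a regular $k$-uniform hypergraph $(V,\mathcal E)$, a set of $K$ labels, and maps $\phi_{e,v}$ from the labels to a second alphabet, for $v\in e\in\mathcal E$. An assignment $\tau$ of labels to the vertices of $e$ is *consistent* if all $k$ values $\phi_{e,v}(\tau(v))$ agree. It is *weakly consistent* if some two of them agree. For all fixed $k\ge2$ and $\gamma>0$, it is NP-hard to distinguish:

- YES: some labeling of $V$ is consistent on every edge;
- NO: every labeling is weakly consistent on at most $\gamma|\mathcal E|$ edges.

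Take $k$ to be a large power of 4 and $\gamma=k^{-6}$. We may assume that every edge has a consistent assignment, since otherwise the answer is NO.

*Step 1: adjusting the degrees.* Let $d_0$ be the degree and $r_0=k^4K^k$. Let $q$ be the least power of 4 with $D:=q^2\ge d_0r_0^{k-1}$. Then $q\ge K$. Put
$$r=\big\lfloor(D/d_0)^{1/(k-1)}\big\rfloor\in[r_0,16r_0].$$
Replace each vertex by $r$ copies. Replace each edge by the $r^k$ edges obtained by choosing one copy of each of its vertices, keeping the same maps.

The YES case is preserved. The NO case is preserved too, as one sees by choosing one copy of each original vertex independently and uniformly and averaging. From now on, $(V,\mathcal E)$ is the new hypergraph. Its degree $d=d_0r^{k-1}$ satisfies
$$(1-1/k)D\le\Big(\frac r{r+1}\Big)^{k-1}D\le d\le D .$$
Two distinct vertices lie together in at most $d/r$ edges.

*Step 2: the network.* We use the mutually unbiased bases of Wocjan and Beth [17]. Index the coordinates of $\mathbb R^D$ by the affine plane $\mathbb F_q^2$, and identify the labels with distinct slopes. For a label $a$, place the rows of a normalized $q\times q$ Hadamard matrix on each of the $q$ lines of slope $a$. This gives a rational orthonormal basis $\mathcal B_a$. Lines of different slopes meet exactly once, so vectors from different bases have inner product $\pm1/q$.

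Give each vertex its own orthogonal copy of $\mathbb R^D$, so that $m=|V|D$. For each vertex $v$ and label $a$, assign distinct vectors $b_{v,a,e}$ from that copy of $\mathcal B_a$ to the $d$ edges $e\ni v$.

Create one user for each triple $(e,\tau,\chi)$. Here $e$ is an edge, $\tau$ is a consistent assignment on $e$, and $\chi$ is a row of a $k\times k$ Hadamard matrix whose columns are indexed by $e$. The user's signature is the rational unit vector
$$s=k^{-1/2}\sum_{v\in e}\chi_v\,b_{v,\tau(v),e}.$$
Let $w=1/(kN)$. The construction has polynomial size, and Lemma 4 applies with $\delta=1/k$.

*Step 3: the YES case.* The users whose assignments agree with a consistent labeling have orthonormal signatures. There are $k|\mathcal E|=d|V|\ge(1-1/k)m$ of them. Listing them first gives $W\ge(1-1/k)\,m\psi(w)$.

*Step 4: in the NO case, little power lies on popular labels.* Let $p$ be the equilibrium of any order. Let $\mu_{v,a,e}$ be $1/k$ times the total power of the users on edge $e$ with $\tau(v)=a$. Put $\mu_{v,a}=\sum_e\mu_{v,a,e}$ and $\mu_v=\sum_a\mu_{v,a}$. Then
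$$\sum_v\mu_v=Q,\qquad \mu_{v,a,e}\le b_{v,a,e}^*Xb_{v,a,e}.$$
Call a label $a$ *heavy* at $v$ if $\mu_{v,a}>\mu_v/k$. Each vertex has at most $k$ heavy labels. Let $M$ be the sum of $\mu_{v,a}$ over all heavy pairs. We claim that $M\le6wm/k$.

Call an edge *bad* if it has a consistent assignment using heavy labels at two or more vertices. Give each vertex an independent uniform heavy label, or an arbitrary label if it has none. This labeling is weakly consistent on each bad edge with probability at least $k^{-2}$. So there are at most $k^{-4}|\mathcal E|$ bad edges.

Since $k|\mathcal E|\le m$, at most $k^{-3}m$ triples $(v,a,e)$ have $e$ bad and $a$ heavy at $v\in e$. Numbering the heavy labels at each vertex splits their vectors $b_{v,a,e}$ into at most $k$ orthonormal families. Over these triples, therefore,
$$\sum\mu_{v,a,e}^2\le k\|X\|_F^2\le9kmw^2 .$$
By Cauchy–Schwarz, bad edges contribute at most $3wm/k$ to $M$. A user on any other edge uses at most one heavy label, so the other edges contribute at most $Q/k\le3wm/k$. This proves the claim.

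*Step 5: the interference is large.* Define
$$\Gamma'=\frac1D\sum_v\sum_a\mu_{v,a}(\mu_v-\mu_{v,a}).$$
Let $\nu_v$ be the sum of $\mu_{v,a}$ over the labels that are not heavy at $v$. The inner sum is at least $(1-1/k)\nu_v^2$, and $\sum_v\nu_v=Q-M$. Hence
$$\Gamma'\ \ge\ \Big(1-\frac1k\Big)\frac{(Q-M)^2}m\ \ge\ \frac{Q^2}m-O(1/k)\,mw^2 .$$

On the other hand, $\Gamma'=\sum_{i\ne j}p_ip_j\,c_{ij}/(k^2D)$, where $c_{ij}\le k$ counts the common vertices that users $i$ and $j$ label differently. If their edges share at most one vertex, then $(s_i^*s_j)^2=c_{ij}/(k^2D)$ exactly.

A given user shares two or more vertices with at most $k^2(d/r)\cdot kK^k\le D/k$ users. Such pairs contribute at most $Qw/k^2\le3mw^2/k^2$ to $\Gamma'$, and a nonnegative amount to $\Gamma$. Thus
$$\Gamma\ge Q^2/m-O(1/k)\,mw^2 .$$
Since $W=\Phi(p)$, Lemma 4 gives $W\le(\tfrac12+O(1/k))\,m\psi(w)$. Taking $k$ large proves the first assertion.

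*Step 6: evaluating an order.* For the second assertion, it remains to check that the welfare of a given order can be approximated in polynomial time. For powers in $[0,w]$, the covariance $B$ faced by a user satisfies $I\preceq B\preceq2I$. The derivative of $1/\ell_j(B)$ with respect to an earlier power $p_i$ is
$$\frac{|h_j^*B^{-1}h_i|^2}{\ell_j(B)^2}\le\frac{\ell_i(B)}{\ell_j(B)}\le2 .$$
Rounding errors therefore grow by a factor of at most $3^N$ along the list, and polynomially many bits suffice. An algorithm with ratio $\rho>1/2$ would thus distinguish the two cases for small $\varepsilon$. ∎
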